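# The Effect of the Mean on Variance Function Estimation under Correlated Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the mean and variance functions of $Z=\mu+\sigma G(W)$ from one realization at $n$ grid points of a fixed region in dimension $d\le2$. Here $W$ is a stationary Gaussian field whose spectral density decays like $|\omega|^{-\alpha-d}$, with $0<\alpha<2$. Suppose that $G$ and the covariance of $W$ are known, that $G$ is smooth and increasing with $(\log G')''$ nowhere zero, and that $\mu$ and $\sigma$ have Hölder smoothness $q,\beta\ge d+1$. We determine the pointwise minimax rates, in probability, for both functions. In contrast with independent errors, a smooth unknown mean is costly: $\sigma$ can be estimated at the classical rate $n^{-\beta/(2\beta+d)}$ if and only if $q(d-\alpha)\ge\beta d$. When $G$ and the covariance are unknown, we show that $\mu$ and $\sigma$ are consistently estimable up to two constants exactly when $G$ is affine or exponential on no interval.

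## 1 Introduction

Spatial data often consist of one realization of a process whose level and spread both change over the region. A common description is $Z=\mu+\sigma X$ with $X$ stationary. Kim and Zhu (2016) estimate $\sigma^2$ in one dimension by smoothing squared differences, and study how the error depends on the smoothness of the mean, the variance and the process. Their model requires only second-order stationarity, and one reason they give for preferring differences to likelihood is that Gaussianity may fail. Their variance calculation nevertheless takes $X$ to be Gaussian. They leave two dimensions for future work.

In this paper we find the best possible rates, on the line and in the plane, for transformed Gaussian errors $X=G(W)$. For such errors, differencing does not remove the influence of the mean. Squared differences measure $\sigma(s)^2G'(W(s))^2$, and $W(s)$ cannot be recovered without knowing $\mu(s)$. The local variogram thus gives one equation for two unknown functions. A second equation comes from the way the local variogram follows the small-scale fluctuations of $Z$.

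Let $G$ and the covariance be known, let $(\log G')''$ have no zero, and let $q,\beta\ge d+1$. Put $b=\min(q,\beta)$, $B=\max(q,\beta)$ and
$$N=n^{1-\alpha/(2b+d)},\qquad \delta=N^{-B/(2B+d)}.$$
We prove that the minimax rates at an interior point are
$$\max\{\delta,\ n^{-q/(2q+d)}\}\ \text{ for }\mu,\qquad \max\{\delta,\ n^{-\beta/(2\beta+d)}\}\ \text{ for }\sigma. \tag{1}$$
The rougher function reduces the effective sample size to $N$, and the smoother function sets the exponent. For exponential correlation on the line, an unknown mean slows the estimation of $\sigma$ for every finite $q$. For example, $q=\beta=2$ gives $n^{-8/25}$ in place of $n^{-2/5}$.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 constructs the estimator and proves (1). Section 5 treats unknown $G$, and Section 6 lists open questions. Four Gaussian lemmas are proved in the Supplementary Material.

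## 2 Related Work

Brown and Levine (2007) analyzed difference-based variance function estimators under independent errors. Wang, Brown, Cai and Levine (2008) found the minimax rate $\max\{n^{-2q},n^{-\beta/(2\beta+1)}\}$ on the line, so that the mean has no effect once $q\ge1/4$. Cai, Levine and Wang (2009) treated higher dimensions. Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026) studied random designs.

For correlated Gaussian errors, Anderes and Stein (2011) proposed local likelihood, and Munk and Schmidt-Hieber (2010) obtained minimax rates for a modulated Brownian motion observed with noise. Stein (1999) and Castruccio (2026) give the fixed-domain theory of stationary Gaussian fields, in which a smooth mean is not consistently estimable.

Transformed Gaussian fields are a standard non-Gaussian model (Xu and Genton, 2017). Chan and Wood (2004) showed that their quadratic variations have random limits involving $G'(W)^2$, which is our starting point. Bachoc, Betancourt, Furrer and Klein (2020) study covariance estimation on increasing domains, and Bevilacqua and Araya (2026) study kriging on fixed domains. We know of no published rates for the joint problem considered here.

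Several of our tools are borrowed. Removing a smooth term by differencing before a regression goes back at least to Yatchew (1997), and Datta and Stein (2025) use it with a rough spatial covariate. Our lower bound is a van Trees inequality (Gill and Levit, 1995) in which the direction of perturbation depends on the error field. Section 5 uses an elementary form of the Norris lemma (see Hairer and Pillai, 2013).

## 3 Data Model and Definition

**Definition 1.** For $c_f>1$, the class $\Lambda_q(c_f)$ consists of functions on $[0,1]^d$ whose partial derivatives of order less than $q$ are bounded by $c_f$, those of order $\lceil q\rceil-1$ being Hölder with exponent $q-\lceil q\rceil+1$ and constant $c_f$. Let
$$\Theta=\{(\mu,\sigma):\mu\in\Lambda_q(c_f),\ \sigma\in\Lambda_\beta(c_f),\ \sigma\ge1/c_f\}.$$

Let $d\in\{1,2\}$ and $n=m^d$. We observe
$$Z(s)=\mu(s)+\sigma(s)G(W(s)) \tag{2}$$
at $s_i=i/m$, $i\in\{1,\dots,m\}^d$. The field $W$ is continuous, centered, stationary and Gaussian with unit variance. Its spectral density satisfies
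$$f(\omega)\asymp(1+|\omega|)^{-\alpha-d},\qquad 0<\alpha<2 .$$
This includes Matérn fields of smoothness $\nu=\alpha/2$, a notation we keep throughout.

The function $G$ is infinitely differentiable with $G'>0$, and $g=\log G'$. When $G(W)$ is standardized, $\mu$ and $\sigma^2$ are the mean and variance functions. In Section 4 we assume
$$g''(w)\ne0\quad\text{for all }w. \tag{3}$$
This holds for $G=\sinh$, the logistic function, the normal distribution function and Tukey's $we^{hw^2/2}$ with $h>0$. It fails for normal and lognormal errors.

**Definition 2.** Fix an interior point $s_0$. A sequence $r_n$ is the *minimax rate* for $\tau\in\{\mu(s_0),\sigma(s_0)\}$ if $p_n(t)=\inf_{\hat\tau}\sup_\Theta P(|\hat\tau-\tau|>tr_n)$ satisfies
$$\lim_{t\to\infty}\limsup_np_n(t)=0,\qquad \lim_{t\to0}\liminf_np_n(t)=1 .$$

Write $\theta=(\theta_1,\theta_2)$ for the pair $\mu,\sigma$, ordered so that $\theta_1$ has smoothness $b$ and $\theta_2$ has smoothness $B$. Put $\Psi(\theta,z)=G^{-1}((z-\mu)/\sigma)$, so that $W=\Psi(\theta,Z)$. Its derivatives in $\theta_l$ are $\Psi_l=-u_l(\Psi)/\sigma$, where $u_l$ is $1/G'$ for the mean and $G/G'$ for the scale. Direct calculation gives
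$$u_1'u_2''-u_2'u_1''=\pm g''e^{-g}.$$
Under (3), therefore, the zeros of $u_1'$ and $u_2'$ are isolated, and $R=u_2'/u_1'$ has $R'\neq0$ wherever it is defined.

Let $\Delta$ be the second difference at lag $1/m$ in the first coordinate. Put $v=\operatorname{var}\Delta W\asymp m^{-\alpha}$ and $\xi_i=\Delta W(s_i)/\sqrt v$. Let $A_Q$ denote the average over the grid points of a set $Q$.

We write $U=\tilde O(a_n)$ if the maximum of $|U|$ over all locations in question is $O_P(n^\gamma a_n)$ for every $\gamma>0$. This follows from $\|U\|_p\lesssim a_n$ for all $p$ when there are polynomially many locations. By Kolmogorov's criterion, $W$ oscillates by $\tilde O(h^\nu)$ on cubes of side $h$. All bounds are uniform over $\Theta$.

Let $\mathcal E_L$ be the event that $|W|\le L$ on $[0,1]^d$. Its probability tends to one as $L\to\infty$, so statements in probability need only be proved on $\mathcal E_L$. When computing moments, we may therefore alter $G$ outside $[-L-1,L+1]$ so that it is affine in each tail. The $u_l$ then grow at most linearly and have bounded derivatives.

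**Lemma 3.1.** *If $q,\beta\ge2$, then for cubes $Q$ of side $h\ge1/m$,*
$$A_Q[(\Delta Z)^2]/v=A_Q[\sigma^2G'(W)^2]+\tilde O\big((nh^d)^{-1/2}+m^{-\nu}\big).$$

*Proof.* Lemma S2 gives $\Delta Z/\sqrt v=\sigma G'(W)\xi+\tilde O(m^{-\nu})$. Apply Lemma S3(a) with $X_i=\xi_i$ and $F_i=\sigma(s_i)^2G'(W(s_i))^2\xi_i$. It bounds $A_Q[\sigma^2G'(W)^2(\xi^2-1)]$ by $\tilde O((nh^d)^{-1/2})$, apart from a term containing the factor $\operatorname{cov}(W(s_i),\xi_i)=O(m^{-\nu})$. ∎

## 4 Theoretical Results

We use two bandwidths and a small exponent:
$$\eta=n^{-1/(2b+d)},\qquad\lambda=N^{-1/(2B+d)},\qquad c=\min\Big\{\frac{\nu(2-\alpha)}3,\ 1-\nu,\ \frac{\alpha}{2b+d}\Big\}.$$
Then $N=n\eta^\alpha$ and
$$\delta=\lambda^B=(n\lambda^d\eta^\alpha)^{-1/2}=\eta^{b+d/2-\nu}\lambda^{-d/2},\qquad \eta/\lambda\le\eta^c,\qquad\delta\le\eta^{b-\nu}. \tag{4}$$
For a function on a window around $s_0$, put $\|E\|=\max_{|i|\le2}\eta^{|i|}\|\partial^iE\|_\infty$. Until the lower bound we assume $b\ge d+1$, which implies $m\ge\eta^{-4}$.

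### 4.1 The estimator

Divide the grid into equal cubic *cells* of side $\asymp\eta^2$. Each has $\ell^d\asymp\eta^{d-2b}$ points. Write $A_j$ for the average over cell $j$, and $Af$ for the array $(A_jf)$. Group the cells into equal cubic *blocks* of side $\asymp\eta$, and let $t_k$ be the corner of block $k$. Fix a smooth partition of unity made of translates of one bump of width $O(\eta)$, one for each block.

Let $H_k$ take the difference of order $r=\lceil B\rceil+1$, in the first coordinate, of consecutive block averages starting at block $k$. It annihilates polynomials of degree less than $r$, so
$$|H_k\theta_1|\lesssim\eta^b,\qquad|H_k\theta_2|\lesssim\eta^B.$$
Put $w_n=\operatorname{var}H_kW\asymp\eta^\alpha$ and $J_k=H_kW/\sqrt{w_n}$.

We also need a smoother $\mathcal S$ for arrays indexed by cells. In each block, choose the polynomial of degree less than $b$ whose cell averages fit the array by least squares. Join these polynomials with the partition of unity. The scaled Gram matrices converge to a positive definite limit, so Taylor's theorem gives
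$$\|\mathcal Sy\|\lesssim\max_j|y_j|,\qquad\|\mathcal SA\theta_1-\theta_1\|\lesssim\eta^b. \tag{5}$$

For a candidate function $\hat\theta$, define
$$M_j(\hat\theta)=A_j\big[\{\Delta\Psi(\hat\theta,Z)\}^2\big]/v-1,\qquad M_{j,l}(\hat\theta)=2A_j\big[\Delta\Psi(\hat\theta,Z)\,\Delta\Psi_l(\hat\theta,Z)\big]/v .$$
At the truth, $M_j(\theta)=A_j(\xi^2-1)$. Let $p(s)$ be the vector of monomials of degree less than $B$ in $(s-s_0)/\lambda$, and put $T=\lceil b/c\rceil+1$. The algorithm starts on the cubic window of half-width $2^T\lambda$ about $s_0$.

1. **Pilot.** Tile each block, as far as possible, by grid cubes $Q$ of side $\eta_0\asymp\eta^{1+(2-\alpha)/3}$. Put $a_Q=A_Q[(\Delta Z)^2]/v$ and $z_Q=A_QZ$. Let $\nabla^2$ be the second difference over consecutive cubes in the first coordinate. At the cube of the block that maximizes $|\nabla^2z_Q|$, compute
$$\tilde w=(g')^{-1}\Big(\frac{\nabla^2a_Q}{2\sqrt{a_Q}\,\nabla^2z_Q}\Big),\qquad\tilde\sigma=\frac{\sqrt{a_Q}}{G'(\tilde w)},\qquad\tilde\mu=z_Q-\tilde\sigma G(\tilde w).$$
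Join these values with the partition of unity to obtain $\hat\theta$.

2. **Pseudo-data.** Compute $\hat J_k=H_k\Psi(\hat\theta,Z)/\sqrt{w_n}$ and
$$x_j=\frac{M_{j,2}(\hat\theta)}{M_{j,1}(\hat\theta)},\qquad y_j=A_j\hat\theta_1+x_jA_j\hat\theta_2-\frac{M_j(\hat\theta)}{M_{j,1}(\hat\theta)}.$$

3. **Smoother function.** Find the polynomial $\hat P$ of degree less than $B$ that solves
$$\sum_kp(t_k)\,\hat J_k\,H_k(y-x\cdot A\hat P)=0 .$$
The sum runs over the $K\asymp(\lambda/\eta)^d$ blocks for which all terms involved lie in the window.

4. **Rougher function.** Halve the window and replace $\hat\theta$ by $(\mathcal S(y-x\cdot A\hat P),\ \hat P)$.

5. Perform Steps 2–4 a total of $T$ times and report $\hat\theta(s_0)$. Report zero if any quantity is undefined.

In the analysis we add the condition $|u_1'(W(s_0))|\ge1/L$ to $\mathcal E_L$, whose probability still tends to one. On this event $u_1'(W)$ stays away from zero throughout the window, with probability tending to one. By (9) below, so does $M_{j,1}$. When computing moments, we may therefore replace $R$ and the reciprocal $1/x$ by bounded functions with bounded derivatives.

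### 4.2 Bias of the estimator

Put $e_j=-M_j(\theta)/M_{j,1}(\theta)$. This noise term does not depend on the candidate.

**Proposition 4.1.** *(a) The pilot satisfies $\|\hat\theta-\theta\|=\tilde O(\eta^{\nu+c})$.*

*(b) Let $\hat\theta$ be any data-dependent candidate with $\|\hat\theta-\theta\|=\tilde O(\varepsilon)$, where $\varepsilon\lesssim\eta^{\nu+c}$. Then, for $t$ in cell $j$,*
$$y_j=A_j\theta_1+x_jA_j\theta_2+e_j+\tilde O(\varepsilon^2+\varepsilon\eta), \tag{6}$$
$$x_j=R(W(t))+\tilde O(\eta^{\nu+c}),\qquad\hat J_k=J_k+\tilde O(\varepsilon\eta^{-\nu}). \tag{7}$$

*Proof.* (a) Let $V(s,z)=\sigma(s)^2G'(\Psi(\theta(s),z))^2$. At $z=Z(s)$ we have $V_z/(2\sqrt V)=g'(W(s))$. The choice of $\eta_0$ makes $(n\eta_0^d)^{-1/2}+m^{-\nu}\lesssim\eta_0^\alpha$. Lemma 3.1 then gives $a_Q=A_Q[V(s,Z(s))]+\tilde O(\eta_0^\alpha)$.

Fix $t\in Q$ and expand in $z$ about $Z(t)$. Second differences in $s$ at fixed $z$ are $O(\eta_0^2)$, so
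$$\nabla^2a_Q=V_z(t,Z(t))\,\nabla^2z_Q+\tilde O(\eta_0^\alpha).$$
In the same way,
$$\nabla^2z_Q=\sigma(t)G'(W(t))\,\nabla^2A_QW+\tilde O(\eta_0^\alpha).$$

The number of cubes in a block grows like a power of $n$. By Lemma S1, the average of the squares of the standardized $\nabla^2A_QW$ over a block tends to one, uniformly over blocks. Hence the selected cube has $|\nabla^2z_Q|\gtrsim\eta_0^\nu$, and the argument of $(g')^{-1}$ is $g'(W(t))+\tilde O(\eta_0^\nu)$. By (3), the block estimate differs from $\theta(t)$ by $\tilde O(\eta_0^\nu)$. Since $\theta$ varies by $O(\eta)$ over a block, the joined estimate has error $\tilde O(\eta_0^\nu+\eta)=\tilde O(\eta^{\nu+c})$.

(b) Put $E=\hat\theta-\theta$ and $\bar E=A_jE$. Near cell $j$ we have $|E-\bar E|=\tilde O(\varepsilon\eta)$. With $z=\mu(s)+\sigma(s)G(w)$, define
$$\phi(s,w)=\Psi(\hat\theta(s),z)-w-\sum_l\bar E_l\,\Psi_l(\hat\theta(s),z).$$
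By Taylor's theorem, $\phi$ and its $w$-derivatives are $\tilde O(\varepsilon^2+\varepsilon\eta)$ near the cell. Their $s$-derivatives of order $i\le2$ are $\tilde O(\varepsilon\eta^{-i})$. Lemma S2 and $m\ge\eta^{-4}$ give $\Delta\phi(s,W(s))/\sqrt v=\tilde O(\varepsilon^2+\varepsilon\eta)$. That is,
$$\xi=\Delta\Psi(\hat\theta,Z)/\sqrt v-\sum_l\bar E_l\,\Delta\Psi_l(\hat\theta,Z)/\sqrt v+\tilde O(\varepsilon^2+\varepsilon\eta).$$
The normalized differences on the right are $\tilde O(1)$, again by Lemma S2. Squaring and averaging gives
$$M_j(\theta)=M_j(\hat\theta)-\sum_l\bar E_lM_{j,l}(\hat\theta)+\tilde O(\varepsilon^2+\varepsilon\eta). \tag{8}$$

Lemma S1 gives $M_j(\theta)=\tilde O(\ell^{-d/2})=\tilde O(\eta^{3/2})$. Lemma S2 and the oscillation of $W$ over a cell then give
$$M_{j,l}(\hat\theta)=M_{j,l}(\theta)+\tilde O(\varepsilon),\qquad M_{j,l}(\theta)=-\frac{2u_l'(W(t))}{\sigma(t)}+\tilde O(\eta^\alpha+\eta^{3/2}). \tag{9}$$
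Divide (8) by $M_{j,1}(\hat\theta)$. Replacing $M_{j,1}(\hat\theta)$ by $M_{j,1}(\theta)$ in the noise term costs $\tilde O(\varepsilon\eta^{3/2})$, and (6) follows. The first part of (7) follows from (9). The second follows from $\Psi(\hat\theta,Z)=W+\tilde O(\varepsilon)$. ∎

Equation (6) contains no term of order $\varepsilon$ alone. This is what allows $\theta_2$ to be estimated more accurately than $\theta_1$.

### 4.3 Variance of the estimator

**Proposition 4.2.** *We have $\|\mathcal Se\|=\tilde O(\eta^b)$, $H_ke=\tilde O(\eta^b)$ and $\mathcal Se(s_0)=O_P(\eta^b)$. Moreover,*
$$U:=\frac1{K\sqrt{w_n}}\sum_kp(t_k)J_k\big\{H_k\theta_1+R(W(t_k))H_k\theta_2+H_ke\big\}=O_P(\delta).$$

*Proof.* We first check that $M_{j,1}(\theta)$ is tame in the sense of Lemma S3. Put $\phi=u_1(w)/\sigma(s)$, and let $\kappa_0,\kappa_1,\kappa_2$ be the coefficients of $\Delta$. Write $s^{(a)}$ for the three points of the stencil and $W^{(a)}=W(s^{(a)})$. The gradient of $\Delta\phi(s,W(s))/\sqrt v$ is
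$$\frac{\Delta\phi_w(s,W(s))}{\sqrt v}\,DW^{(0)}+\sum_a\kappa_a\,\phi_w(s^{(a)},W^{(a)})\,\frac{DW^{(a)}-DW^{(0)}}{\sqrt v}.$$
The random coefficients are bounded in every $L^p$, and the vectors are deterministic with bounded norm. So $M_{j,1}(\theta)$ is tame, and so is its cut-off reciprocal.

Each coefficient of $\mathcal Se$, and each $H_ke$, is a sum over $O(\eta^{-d})$ cells with weights $O(\eta^d)$. Lemma S3(b) bounds its $L^p$ norm by a constant times
$$(n\eta^d)^{-1/2}+\ell^{-d}\lesssim\eta^b+\eta^{2b-d}\lesssim\eta^b .$$
This proves the first three claims.

We bound the three parts of $U$ in $L^2$. By Lemma S1 and (4), the first part is $O(\eta^{b-\nu}K^{-1/2})=O(\delta)$.

For the second part use Lemma S3(a) with $X_k=J_k$. The centered term is $O(\eta^{B-\nu}K^{-1/2})=O(\delta)$. Since $\operatorname{cov}(W(t_k),J_k)=O(\eta^\nu)$, the correction term is $O(\eta^B)=O(\delta)$.

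The third part splits into $r+1$ sums of the form in Lemma S3(b), with $F_j$ equal to some $J_k$ times the cut-off reciprocal of $M_{j,1}(\theta)$. It is therefore bounded by a constant times
$$\eta^{-\nu}\{(n\lambda^d)^{-1/2}+\eta^{2b-d}\}.$$
The first term equals $\delta$. The second is at most $\eta^{b+d/2-\nu}\le\delta$, because $b\ge3d/2$. ∎

### 4.4 Asymptotic result

**Theorem 4.3.** *Assume (2) and (3), with $d\le2$ and $q,\beta\ge d+1$, and let $G$ and the covariance of $W$ be known. Uniformly over $\Theta$,*
$$\hat\theta_2(s_0)-\theta_2(s_0)=O_P(\delta),\qquad\hat\theta_1(s_0)-\theta_1(s_0)=O_P(\delta+\eta^b).$$

*Proof.* Consider one pass of Steps 2–4, starting from a candidate as in Proposition 4.1(b). Let $\psi$ be a function with $|\psi|\lesssim a$ and $|\nabla\psi|\lesssim a/\lambda$ on the window. Use (7), expand $R$ about $W(t_k)$, and recall that $\eta/\lambda\le\eta^c$. This gives
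$$H_k(x\cdot A\psi)=R(W(t_k))H_k\psi+R'(W(t_k))\psi(t_k)H_kW+\tilde O(a\eta^{\nu+c}). \tag{10}$$

Apply (10) to the entries of $p$, for which $H_kp=0$. After division by $K\sqrt{w_n}$, the matrix of the linear system in Step 3 is
$$K^{-1}\sum_kR'(W(t_k))\,p(t_k)p(t_k)^{\top}J_k^2+o_P(1).$$
By Lemma S1 and the continuity of $W$, it converges to $R'(W(s_0))$ times a positive definite Gram matrix. Its inverse is therefore $O_P(1)$.

Let $P_0$ be the Taylor polynomial of $\theta_2$ at $s_0$. Apply (10) to $\psi=\theta_2-P_0$ with $a=\delta$, and use (6):
$$\begin{aligned}H_k(y-x\cdot AP_0)={}&H_k\theta_1+R(W(t_k))H_k\theta_2+H_ke\\&+R'(W(t_k))\psi(t_k)H_kW+\tilde O(\delta\eta^{\nu+c}+\varepsilon^2+\varepsilon\eta).\end{aligned}$$
Multiply by $p(t_k)\hat J_k/(K\sqrt{w_n})$ and sum over $k$.

The first three terms on the right are $\tilde O(\eta^b)$. Hence replacing $\hat J_k$ by $J_k$ costs $\tilde O(\varepsilon\eta^{b-2\nu}+\delta\eta^c)$ on the four explicit terms, and $\eta^{b-2\nu}\le\eta^{1-\nu}$. After this replacement, the first three terms give $U$. The fourth gives $O(\delta)K^{-1}\sum_kJ_k^2=O_P(\delta)$. Since $\|P_0-\theta_2\|\lesssim\delta$, Proposition 4.2 yields
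$$\|\hat P-\theta_2\|=O_P(\delta)+\tilde O\big(\eta^{-\nu}(\varepsilon^2+\varepsilon\eta)\big). \tag{11}$$

By (6) and (5), the new estimate of $\theta_1$ satisfies
$$\|\mathcal S(y-x\cdot A\hat P)-\theta_1-\mathcal Se\|=O(\eta^b)+O_P(1)\|\hat P-\theta_2\|+\tilde O(\varepsilon^2+\varepsilon\eta). \tag{12}$$

One pass thus replaces $\varepsilon$ by $\delta+\eta^b+\eta^c\varepsilon$. By (4), this is again $O(\eta^{\nu+c})$. Starting from Proposition 4.1(a), we reach $\varepsilon=\delta+\eta^b\lesssim\eta$ after $T-1$ passes. In the last pass, (4) and $d\le2$ show that the remainder in (11) is
$$\tilde O(\delta\eta^{1-\nu}+\eta^{b+1-\nu})=\tilde O(\delta\eta^{1-\nu}+\delta\lambda^{d/2})=o_P(\delta).$$
Evaluate (11) and (12) at $s_0$ and use $\mathcal Se(s_0)=O_P(\eta^b)$. ∎

**Theorem 4.4.** *Assume (2) and (3), with $d\le2$ and $q,\beta\ge2$. The lower bound in Definition 2 holds with $r_n=\delta$ for both $\theta_1(s_0)$ and $\theta_2(s_0)$, and with $r_n=\eta^b$ for $\theta_1(s_0)$. Hence, when $q,\beta\ge d+1$ and $G$ and the covariance are known, the minimax rates are those in (1).*

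*Proof.* Altering $G$ outside $[-L-1,L+1]$ changes every probability by at most $P(\sup|W|>L)$. So we take $G$ to be affine in each tail, with (3) holding on $[-L,L]$. Write $W_i=W(s_i)$, let $\Sigma$ be the covariance matrix of these values, and put $u=(u_1,u_2)$.

*Step 1: an information inequality.* Let $\theta\in\Theta$ be an affine function of finitely many variables $\zeta_\iota$. These are independent of each other and of $W$, with density $\cos^2(\pi z/2)$ on $[-1,1]$. Choose smooth bounded functions $\dot\zeta_\iota$ of $(W_i)$, and set
$$\dot\theta(s)=\sum_\iota\dot\zeta_\iota\frac{\partial\theta(s)}{\partial\zeta_\iota},\qquad\dot W_i=-\frac{\langle\dot\theta(s_i),u(W_i)\rangle}{\sigma(s_i)}.$$
The data are constant along the vector field $(\dot\zeta,\dot W)$.

Let $\Phi(\zeta,W)$ be smooth and bounded, and let $\dot\Phi$ be its derivative along this field, of at most polynomial growth. Integration by parts gives $E\dot\Phi=E(\Phi S)$, where
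$$S=\pi\sum_\iota\dot\zeta_\iota\tan(\pi\zeta_\iota/2)+\Big(\dot W^{\top}\Sigma^{-1}W-\sum_i\frac{\partial\dot W_i}{\partial W_i}\Big).$$
Given $W$, the terms of the first sum are independent and centered. The bracket is a Gaussian divergence. Its second moment is $E\dot W^\top\Sigma^{-1}\dot W+E\operatorname{tr}\{(\partial\dot W/\partial W)^2\}$, by integrating by parts twice. Therefore
$$ES^2\lesssim\sum_\iota E\dot\zeta_\iota^2+E\dot W^\top\Sigma^{-1}\dot W+E\sum_{i,j}\Big(\frac{\partial\dot W_i}{\partial W_j}\Big)^2. \tag{13}$$

Take $\Phi=\arctan\{(\theta_l(s_0)-\hat\tau)/t\}$, where $\hat\tau$ is a smooth, compactly supported function of the data. Then
$$\Big|E\,\frac{\dot\theta_l(s_0)}{1+(\theta_l(s_0)-\hat\tau)^2/t^2}\Big|\le\frac\pi2\,t\,\|S\|_2. \tag{14}$$
By approximation in probability and dominated convergence, (14) holds for every estimator.

*Step 2: the cost of moving $W$.* Suppose that $\dot\theta$ is supported in a cube of side $O(\lambda')$, where $\lambda'\ge\eta$. Suppose also that, for some $a$ and some $a'\ge a\eta^\nu$,
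$$\|\dot\theta\|\lesssim a\ \text{ surely},\qquad\big\|\langle\dot\theta(s),u'(W(t))\rangle\big\|_4\lesssim a'\ \text{ for }|s-t|\le2\eta. \tag{15}$$
Let $\Delta_h$ be a second difference at lag $h$ in either coordinate. For every $h$ we have $\|\Delta_h\dot W_i\|_2\lesssim a$. For $h\le\eta$, expand $u$ about $W_i$ to second order and use (15):
$$\|\Delta_h\dot W_i\|_2\lesssim a(h/\eta)^2+a'h^\nu+ah^\alpha\lesssim a(h/\eta)^2+a'h^\nu .$$
Only $O(n\lambda'^d)$ of these differences are nonzero. Insert the bounds in Lemma S4 and sum the geometric series, using $\alpha+d<4$. This gives
$$E\dot W^\top\Sigma^{-1}\dot W\lesssim\lambda'^d\,(a^2\eta^{-\alpha-d}+na'^2). \tag{16}$$
In the last term of (13), differentiating the factor $u(W_i)$ contributes $O(n\lambda'^da'^2)$. The contribution from differentiating $\dot\theta$ is bounded separately below.

*Step 3: the rate $\delta$.* Let $\varphi$ be a smooth bump on $[-1,1]^d$ with $\varphi(0)=1$, and put $\varphi_\lambda(s)=\varphi((s-s_0)/\lambda)$. Choose $2^{-j_0}\asymp\lambda$ and $2^{-j_1}\asymp\eta$. Take compactly supported orthogonal tensor wavelets with more than $b+1$ continuous derivatives (Daubechies, 1992).

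Let $\psi_\iota$, of the form $\psi(2^js-k)$, run through the scaling functions at level $j_0$ and the wavelets at levels $j_0\le j<j_1$. Keep those that meet the support of $\varphi_\lambda$. Let $\theta^0$ be the pair $\mu=0$, $\sigma=1$, and use the prior
$$\theta_2=\theta_2^0+c_1\delta\zeta_0\varphi_\lambda,\qquad\theta_1=\theta_1^0+\varphi_\lambda\sum_{\iota\ne0}\rho_\iota\zeta_\iota\psi_\iota .$$
Here $\rho_\iota=c_1\lambda^b$ for scaling functions, and $\rho_\iota=c_12^{-jb}(j_1-j)^{-2}$ for wavelets at level $j$. The Hölder norms of the levels are summable, so $\theta\in\Theta$ when $c_1$ is small.

Let $I\subset(-L,L)$ be a compact interval containing no zero of $u_1'u_2'$. Let $\chi:\mathbb R\to[0,1]$ be smooth and supported in the interior of $I$. Extend $R$ from $I$ to a bounded function with bounded derivatives that stays away from zero.

Let $\bar W(s)$ be the value of $W$ at the grid point nearest to $s$, and let $\tilde W$ be the average of $W$ over the grid points of $s_0+[-\lambda,\lambda]^d$. Define
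$$\dot\zeta_0=\frac{\chi(\tilde W)}{c_1},\qquad\dot\zeta_\iota=-\frac{\delta\,\chi(\tilde W)}{\rho_\iota}\,2^{jd}\!\int R(\bar W)\psi_\iota .$$
With $\Pi$ the wavelet projection at level $j_1$, this means that
$$\dot\theta_2=\delta\chi(\tilde W)\varphi_\lambda,\qquad\dot\theta_1=-\delta\chi(\tilde W)\varphi_\lambda\,\Pi R(\bar W).$$
So the rougher function moves in a way that cancels the change in the local variogram at all scales above $\eta$.

Wavelets integrate to zero, so the coefficients $2^{jd}\int R(\bar W)\psi_\iota$ at level $j$ are $O(2^{-j\nu})$ in $L^2$. There are $O((\lambda2^j)^d)$ of them. By (4),
$$\sum_\iota E\dot\zeta_\iota^2\lesssim1+\delta^2\sum_{j<j_1}(\lambda2^j)^d\,2^{j(2b-\alpha)}(j_1-j)^4\lesssim1+\delta^2\lambda^d\eta^{\alpha-2b-d}\lesssim1 .$$

The kernel of $\Pi$ has integral one, range $O(\eta)$, and derivatives of order $i$ bounded by $O(\eta^{-d-i})$. Hence $\|\dot\theta\|\lesssim\delta$. Also, $\Pi R(\bar W)(s)-R(W(t))$ is $O(\eta^\nu)$ in every $L^p$ when $|s-t|\le2\eta$.

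The function $u_2'-Ru_1'$ is bounded and vanishes on $I$. For $t$ within $O(\lambda)$ of $s_0$, the event that $\chi(\tilde W)\ne0$ and $W(t)\notin I$ has probability smaller than any power of $\lambda$. So (15) holds with $a=\delta$, $a'=\delta\eta^\nu$ and $\lambda'=\lambda$. The right side of (16) is then $\eta^{2b-2\alpha}+1=O(1)$.

Finally, $\dot\theta(s_i)$ depends on $W$ through averages over at least a constant times $n\eta^d$ points. Thus $\sum_j|\partial\dot\theta(s_i)/\partial W_j|^2\lesssim\delta^2/(n\eta^d)$. The remaining contribution to (13) is $O(\delta^2(\lambda/\eta)^d)=O(\eta^{2b-\alpha})$. Altogether, $\|S\|_2=O(1)$.

Now $\dot\theta_2(s_0)=\delta\chi(\tilde W)$, and $\dot\theta_1(s_0)=-\delta\chi(\tilde W)R(W(s_0))$ up to an $L^2$ error $O(\delta\eta^\nu)$. Taking $t=\gamma\delta$ in (14) gives, for $l=1,2$,
$$E\big[\chi(\tilde W)\,\mathbf 1\{|\hat\tau-\theta_l(s_0)|\le\gamma\delta\}\big]\lesssim\gamma+\eta^\nu .$$
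The prior does not depend on $\chi$, and $\tilde W\to W(s_0)$ in probability. The zeros of $u_1'u_2'$ in $[-L,L]$ are finite in number. So finitely many such $\chi$ have sum at least one on all of $[-L,L]$ except a set of arbitrarily small measure. Let $n\to\infty$, then $\gamma\to0$, and then $L\to\infty$.

*Step 4: the rate $\eta^b$.* Take $\theta_2=\theta_2^0$, $\theta_1=\theta_1^0+c_1\eta^b\zeta\varphi_\eta$ and $\dot\zeta=1/c_1$. Then (15) holds with $a=a'=\eta^b$ and $\lambda'=\eta$, and $\dot\theta$ does not depend on $W$. By (13) and (16), $ES^2\lesssim1+\eta^{2b-\alpha}$. Inequality (14) gives $P(|\hat\tau-\theta_1(s_0)|\le\gamma\eta^b)\lesssim\gamma$.

The last assertion follows from Theorem 4.3 and $\delta\ge n^{-B/(2B+d)}$. ∎

**Remark 1.** Under the conditions of Theorem 4.3, the minimax rate for $\sigma(s_0)$, and hence for $\sigma^2(s_0)$, is $n^{-e}$ with $e$ as below. Exchanging $q$ and $\beta$ gives the rate for $\mu(s_0)$.

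| Smoothness | Exponent $e$ |
|---|---|
| $q\le\beta$ | $\dfrac{\beta}{2\beta+d}\Big(1-\dfrac{\alpha}{2q+d}\Big)$ |
| $q>\beta$ and $q(d-\alpha)<\beta d$ | $\dfrac{q}{2q+d}\Big(1-\dfrac{\alpha}{2\beta+d}\Big)$ |
| $q(d-\alpha)\ge\beta d$ | $\dfrac{\beta}{2\beta+d}$ |

The last row is empty when $d=1$ and $\alpha\ge1$. As $\alpha\to0$, the exponent tends to its classical value.

**Remark 2.** The loss is caused by the unknown mean. If $\mu$ is known, take $\theta_1=\sigma$ and $b=\beta$, omit Step 3, and use $\mu$ in place of $\hat P$. Then (12) and Proposition 4.2 give the rate $n^{-\beta/(2\beta+d)}$.

## 5 Unknown Error Distribution

Now let $G$, $\alpha$ and $f$ be unknown, and drop condition (3). An affine change of $G$ can be absorbed into $\mu$ and $\sigma$. One path visits only a bounded range, so it cannot reveal the moments of $G(W)$. We therefore estimate the normalized functions
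$$\sigma^\circ=\sigma/\sigma(s_0),\qquad\mu^\circ=\mu-\mu(s_0)\sigma^\circ .$$

Tile the grid, apart from a vanishing margin, by cubes $Q$ of side $\asymp m^{-1/2}$, and pick a grid point $t_Q$ in each. Call a triple of functions $(\tilde\mu,\tilde\sigma,\tilde\phi)$ *feasible* if the numbers
$$\tfrac12\log A_Q[(\Delta Z)^2]-\log\tilde\sigma(t_Q)-\tilde\phi\Big(\frac{Z(t_Q)-\tilde\mu(t_Q)}{\tilde\sigma(t_Q)}\Big)$$
lie in an interval of length $1/\log n$. The estimator is a feasible triple whose Hölder norm
$$\|\tilde\mu\|_{\Lambda_2}+\|\log\tilde\sigma\|_{\Lambda_2}+\|\tilde\phi\|_{\Lambda_3(\mathbb R)}$$
is within one of the infimum. For measurability, the choice is made from a countable set that is dense, under locally uniform convergence, in every ball of integer radius.

**Theorem 5.1.** *Assume (2), with $d\le2$ and $q,\beta\ge2$.*

*(a) If $g''$ vanishes identically on no interval, the normalized estimates converge uniformly to $(\mu^\circ,\sigma^\circ)$ in probability.*

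*(b) If $g''$ vanishes on an interval, no estimator of $(\mu^\circ,\sigma^\circ)$ is consistent over $\Theta$, even when $G$ and $f$ are known.*

*Proof.* (a) Put $X=G(W)$ and $F=G'\circ G^{-1}$, so that $F''(G(w))=g''(w)/G'(w)$.

We first note a property of the paths. At a fixed point, the difference quotients of $W$ along an axis have diverging variance, so $W$ is almost surely not differentiable there. Monotone functions are differentiable almost everywhere. By Fubini's theorem, $X$ is almost surely monotone on no axis-parallel segment with rational endpoints. Fix such a path. We claim that
$$\Phi\in C^1\ \text{ and }\ \Phi(s,X(s))\equiv0\quad\Longrightarrow\quad\nabla\Phi(s,X(s))\equiv0. \tag{17}$$

Every such segment contains two points with the same value of $X$. Rolle's theorem and continuity then give $\nabla_s\Phi=0$ on the graph of $X$. If $\Phi_x\ne0$ at a point of the graph, the implicit function theorem makes $X$ locally constant, which is impossible. This proves (17).

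By Lemma 3.1, $\frac12\log A_Q[(\Delta Z)^2]$ equals $\frac12\log v+\log\{\sigma F(X)\}(t_Q)$, up to an error that is uniformly a negative power of $n$. Every subsequence therefore has a further subsequence along which this error is almost surely $o(1/\log n)$. Along it, the true pair together with $\log F$, cut off outside the range of $X$, is eventually feasible. Hence the estimates have bounded norm.

By the Arzelà–Ascoli theorem, they have limit points. Any limit satisfies
$$\tilde\sigma\,\tilde F\big((Z-\tilde\mu)/\tilde\sigma\big)=\sigma F(X)\quad\text{on }[0,1]^d,$$
where $\tilde F\in C^2$ is a constant multiple of $e^{\tilde\phi}$. Put $a_1=\sigma/\tilde\sigma$ and $a_0=(\mu-\tilde\mu)/\tilde\sigma$. Then $\tilde F(a_1x+a_0)-a_1F(x)$ vanishes on the graph of $X$. By (17), so does $\tilde F'(a_1x+a_0)-F'(x)$.

Apply (17) to both functions. With $\tilde X=a_1X+a_0$ we obtain
$$a_1\tilde F''(\tilde X)=F''(X),\qquad\tilde F''(\tilde X)\,(X\nabla a_1+\nabla a_0)=0,$$
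$$\tilde F'(\tilde X)\,(X\nabla a_1+\nabla a_0)=F(X)\nabla a_1 .$$
Since $F>0$, these force $\nabla a_1=\nabla a_0=0$ wherever $F''(X(s))\ne0$. That set is dense, because $X$ maps each ball onto a nondegenerate interval. So $a_1$ and $a_0$ are constant, and every limit point has normalization $(\mu^\circ,\sigma^\circ)$.

(b) On the interval, either $G(w)=c_0+c_1w$ or $G(w)=c_0+c_1e^{c_2w}$. Let $\psi\not\equiv0$ be a small smooth function, compactly supported in $(0,1)^d$, with $\psi(s_0)=0$. In the two cases take, respectively,
$$(\mu,\sigma)=(c_1\psi,\ 1),\qquad(\mu,\sigma)=\big(c_0(1-e^{c_2\psi}),\ e^{c_2\psi}\big).$$
Then $\mu+\sigma G(W)=G(W+\psi)$ whenever $W$ and $W+\psi$ stay in the interval.

Smooth compactly supported functions belong to the Cameron–Martin space of $W$. Hence $W$ has full support, and this event has positive probability. Also, $W+\psi$ and $W$ have equivalent laws. An estimator that is consistent at $(0,1)$ therefore converges to $(0,1)$ on this event when the truth is the pair $(\mu,\sigma)$ above. So it is not consistent there. ∎

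## 6 Summary and Future Work

For transformed Gaussian errors satisfying (3), the mean and the variance function have to be estimated together. With a known error law, $d\le2$ and smoothness at least $d+1$, we have found both pointwise minimax rates and the exact condition under which an unknown mean does not slow the estimation of the variance.

With an unknown error law we have characterized consistency, but we have proved no rate. The bandwidths in Section 4 depend on $q$, $\beta$ and $\alpha$, and we have not studied their selection or the finite-sample behavior of the estimator. Rates for rougher functions, and a central limit theorem giving confidence intervals for the mean, also remain open.

## Supplementary Material

**Lemma S1.** *Let $h\le1$ be a multiple of $1/m$, and let $Q$ be a grid cube of side at most $h$, possibly a single point. For $k\in\mathbb Z^d$, let $X_k$ be the difference of order $r\ge2$, at lag $h$ in the first coordinate, of $A_{hk+Q}W$. Then $\operatorname{var}X_k\asymp h^\alpha$, and the correlation matrix of $(X_k)$ has bounded operator norm. After standardization, $\|\sum_kc_k(X_k^2-1)\|_p\lesssim|c|_2$ for every $p$.*

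*Proof.* The transfer function of the average has modulus at most one. After folding, the spectral density of $(X_k)$ at $t\in[-\pi,\pi]^d$ is at most
$$h^{-d}\,|1-e^{it_1}|^{2r}\sum_{l\in\mathbb Z^d}f\big((t+2\pi l)/h\big)\lesssim h^\alpha\big(|t|^{2r-\alpha-d}+1\big)\lesssim h^\alpha .$$
On $1/(4h)\le|\omega|\le1/(2h)$ the transfer function has modulus at least $1/2$, which gives the lower bound on the variance. The last claim follows from the variance formula for Gaussian quadratic forms and hypercontractivity. ∎

We also use the following fact. If $X$ is a combination of values of $W$ within $O(h)$ of $t$, with coefficients that sum to zero and have bounded absolute sum, then $\operatorname{cov}(W(t),X)=O(h^\alpha)$. This holds because $E\{W(s)-W(t)\}^2\lesssim|s-t|^\alpha$.

**Lemma S2.** *Let $\phi(s,w)$ be a possibly random function. Suppose that, for $|w|\le L$ and $s$ near the stencil at $s_i$, we have $|\phi_{ww}|\le a$, $|\nabla_s\phi_w|\le a_1$ and $|\nabla_s^2\phi|\le a_2$. Then, on $\mathcal E_L$,*
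$$\Delta\phi(s_i,W(s_i))/\sqrt v=\phi_w(s_i,W(s_i))\,\xi_i+\tilde O\big(am^{-\nu}+a_1m^{-1}+a_2m^{\nu-2}\big).$$

*Proof.* Expand each term in $w$ about $W(s_i)$. The constant terms give a second difference in $s$, which is $O(a_2m^{-2})$. The linear terms give $\phi_w\Delta W+\tilde O(a_1m^{-1-\nu})$. The remainder is $\tilde O(am^{-2\nu})$. Divide by $\sqrt v\asymp m^{-\nu}$. ∎

For the next lemma, write the grid values of $W$ as linear forms in a standard Gaussian vector, and let $D$ be the gradient with respect to that vector. Call a variable $F$ *tame* if $DF=\sum_aF^{(a)}f_a$ for deterministic unit vectors $f_a$, and
$$\|F\|_p+\sum_a\|F^{(a)}\|_p\lesssim1\quad\text{for every }p.$$
Standardized Gaussian variables are tame. Tameness is preserved by averages, by products of two variables, and by smooth functions with bounded derivative.

**Lemma S3.** *(a) Let $(X_i)$ be standardized linear forms in $W$ whose covariance matrix has bounded operator norm, and let the $F_i$ be uniformly tame. Then*
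$$\Big\|\sum_ic_i\big(F_iX_i-\langle DF_i,DX_i\rangle\big)\Big\|_p\lesssim|c|_2 .$$

*(b) For uniformly tame $F_j$ indexed by cells,*
$$\Big\|\sum_jc_jF_j\,A_j(\xi^2-1)\Big\|_p\lesssim\ell^{-d/2}|c|_2+\ell^{-d}|c|_1 .$$

*Proof.* (a) The sum is the Gaussian divergence of $Y=\sum_ic_iF_iDX_i$. For $p\ge2$, Meyer's inequality (Nualart, 2006, Proposition 1.5.4) bounds its $L^p$ norm by $C_p(\||Y|\|_p+\||DY|_{\rm HS}\|_p)$, independently of the dimension. The operator norm bound gives
$$|Y|^2\lesssim\sum_ic_i^2F_i^2,\qquad|DY|_{\rm HS}^2\lesssim\sum_ic_i^2|DF_i|^2 .$$
Apply Minkowski's inequality.

(b) Apply (a) with $X_i=\xi_i$, variables $F_j\xi_i$ and weights $c_j\ell^{-d}$, where $i$ lies in cell $j$. This gives the first term, and leaves
$$\sum_jc_j\ell^{-d}\Big\langle DF_j,\sum_{i\in j}\xi_iD\xi_i\Big\rangle .$$
For a deterministic unit vector $f_a$, the variable $\sum_{i\in j}\xi_i\langle f_a,D\xi_i\rangle$ is Gaussian. By Lemma S1 its variance is at most a constant times $\sum_i\langle f_a,D\xi_i\rangle^2\lesssim1$. Tameness and Hölder's inequality give the second term. ∎

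**Lemma S4.** *Extend a vector $x$ on the grid by zero to $m^{-1}\mathbb Z^d$. Let $\Delta_{h,a}$ be the second difference at lag $h$ in coordinate $a$, with $h$ running through the numbers $2^k/m\le1$, $k\ge0$. Then*
$$x^\top\Sigma^{-1}x\lesssim\frac1n\Big\{\sum_ix_i^2+\sum_{a\le d}\sum_hh^{-\alpha-d}\sum_i(\Delta_{h,a}x_i)^2\Big\}.$$

*Proof.* For any vector $y$ on the grid, with Fourier series $\hat y$,
$$y^\top\Sigma y\ge\int_{[-\pi,\pi]^d}|\hat y(t)|^2\,m^df(mt)\,dt .$$
Since $x^\top\Sigma^{-1}x=\sup_y(y^\top x)^2/y^\top\Sigma y$, the Cauchy–Schwarz inequality gives
$$x^\top\Sigma^{-1}x\lesssim n^{-1}\int_{[-\pi,\pi]^d}|\hat x(t)|^2(1+m|t|)^{\alpha+d}\,dt .$$
If $m|t|_\infty\le\pi$, the weight is bounded. Otherwise, let $a$ be a coordinate at which $|t_a|$ is largest, and choose a lag with $mh|t_a|\in[\pi/2,\pi]$. Then $(1+m|t|)^{\alpha+d}\lesssim h^{-\alpha-d}|1-e^{imht_a}|^4$. Parseval's identity completes the proof. ∎
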